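# Five Minimax Regimes between Input-Free and Softmax Gating in Contaminated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax-contaminated mixture of experts (MoE) routes each input among a frozen pre-trained expert and several trainable prompts. We determine how much the input dependence of the router helps in estimating the prompts. We consider $k\ge4$ prompts from a general strongly identifiable family, with no separation from one another or from the frozen expert. The router is unknown, well conditioned, and of strength $\rho\in[0,1]$. Uniformly in $n$ and $\rho$, the minimax risk is of order

$$\min\Big\{n^{-\frac1{4k}},\ \ n^{-\frac14}\rho^{-1},\ \ \max\big(n^{-\frac12}\rho^{-3},\,n^{-\frac13}\rho^{-\frac43}\big),\ \ n^{-\frac12}\rho^{-4}\Big\}.$$

Maximum likelihood attains this rate without a logarithmic factor. Five regimes thus connect the slow rate of input-free gating to the parametric rate, and only the first has an exponent that depends on $k$. The last two come from degeneracies in which two experts carry one third of the load, or three carry one half. Both disappear when every load is capped below $1/6$, and this threshold is sharp.

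## 1 Introduction

A mixture of experts [7] combines several models through input-dependent weights. In a contaminated MoE one expert is pre-trained and frozen, while the others, called prompts, are learned from downstream data. Prompts often stay close to the frozen model and to each other. Useful guarantees must therefore hold uniformly as experts merge.

Yan et al. [18] began the uniform analysis under softmax gating. They treated one Gaussian prompt, and left open both multiple prompts and other families of distributions. They also concluded that softmax gating is more sample-efficient than input-free gating. In their comparison, however, the rates differ only by the inverse of the prompt's weight. That factor is bounded for any gate, input-free or not, whose weights stay away from zero. So the comparison does not measure the value of input dependence itself.

We measure it by multiplying the gating slopes by a strength, or inverse temperature, $\rho\in[0,1]$, which may vary with $n$. Input-free gating is the case $\rho=0$. Our contributions are the following.

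*(i) The Hellinger geometry of the model.* In Section 2 we show that the Hellinger distance is equivalent to a distance between finitely many derivatives of conditional moments.

*(ii) When the load is balanced,* the minimax rate has three regimes (Section 3.1). Input dependence starts to help exactly at $\rho\asymp n^{-(k-1)/(4k)}$.

*(iii) When the load is unrestricted,* two further regimes appear (Section 3.2). One has the cube-root rate $(n\rho^4)^{-1/3}$.

Table 1 lists the rates. Each has matching upper and lower bounds, proved in the appendices.

**Table 1.** Minimax rates for estimating $k$ unseparated prompts.

| Router strength | Balanced | General |
|---|---|---|
| $0\le\rho\le n^{-(k-1)/(4k)}$ | $n^{-1/(4k)}$ | $n^{-1/(4k)}$ |
| $n^{-(k-1)/(4k)}\le\rho\le n^{-1/8}$ | $n^{-1/4}\rho^{-1}$ | $n^{-1/4}\rho^{-1}$ |
| $n^{-1/8}\le\rho\le n^{-1/10}$ | $n^{-1/2}\rho^{-3}$ | $n^{-1/2}\rho^{-3}$ |
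| $n^{-1/10}\le\rho\le n^{-1/16}$ | $n^{-1/2}\rho^{-3}$ | $n^{-1/3}\rho^{-4/3}$ |
| $n^{-1/16}\le\rho\le1$ | $n^{-1/2}\rho^{-3}$ | $n^{-1/2}\rho^{-4}$ |

**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed ingredients of Section 2.1, including $k$ and the dimensions. They never depend on $n$, $\rho$ or the unknown parameters. We write $d_H$ for the Hellinger distance between joint laws of $(X,Y)$, $W_1$ for the Wasserstein distance, and $\mathbf 1$ for the all-ones vector. We set $0^0=1$, and a bound with $\rho$ in its denominator is infinite at $\rho=0$.

## 2 Preliminaries

### 2.1 Problem Setup

**Problem setting.** We observe $n$ independent copies of $(X,Y)$, where $X\sim P_X$ and $Y$ has conditional density

$$p_G(y|x)=\sum_{j=0}^k\frac{\pi_j\exp(\rho\beta_j^\top\varphi(x))}{\sum_{i=0}^k\pi_i\exp(\rho\beta_i^\top\varphi(x))}\,f(y|x,\eta_j).\tag{1}$$

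The routing feature $\varphi(x)\in\mathbb R^d$ is known and bounded; in [18] it is $x$ itself. We assume $d\ge k\ge4$. The experts $\eta_j$ lie in a compact convex set $\Theta\subset\mathbb R^q$, and the frozen expert $\eta_0$ is a known interior point. We normalize $\beta_0=0$ and $\sum_j\pi_j=1$, and call $\pi_j$ the load of expert $j$.

Fix $0<\underline\pi\le1/(2k)$ and $L>1$. The parameter space $\Xi$ consists of all $G=(\pi,\beta,\eta)$ such that $\min_j\pi_j\ge\underline\pi$ and the $k$ singular values of $(\beta_1,\dots,\beta_k)$ lie in $[1/L,L]$. Any of the experts may coincide.

The target is $\mu_G=\sum_j\pi_j\delta_{\eta_j}$, under the loss $W_1$. The Hausdorff distance between two sets of experts is at most $W_1/\underline\pi$, and our lower bounds hold for it as well. All rates therefore also apply to recovering the set of experts alone.

We assume throughout that $f$ is smooth in $\eta$ near $\Theta$, that $\underline f:=\inf_{\eta\in\Theta}f>0$, and that for every $r$,

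$$\int H_r^2/\underline f\ \,dy\,dP_X<\infty,\qquad H_r:=\sup_{\eta\in\Theta,\ |\gamma|\le r}|\partial_\eta^\gamma f|.\tag{2}$$

**Maximum likelihood estimation (MLE).** We let $\widehat G_n$ maximize $\sum_i\log p_G(Y_i|X_i)$ over the parameter space under consideration. The strength $\rho$ is known, except in Corollary 1.

**Related work.** For mixtures with $K$ free components and constant weights, the minimax rate is $n^{-1/(4K-2)}$ [5, 15, 3]. Our first regime is the analogue with one known component, and follows from the same ideas. Contaminated models with constant weights were studied in [4, 12, 17], and [16] extends the one-prompt analysis of [18] to classification.

For softmax MoE with many experts, [13, 10] give rates at a fixed truth with distinct experts, and [10] includes a temperature. The closest result for merging experts is that of Nguyen et al. [11]. For $K$ densely gated Gaussian experts at separation $\Delta$, they prove the bound $\Delta^{-(2K-2)}\sqrt{\log n/n}$ and leave lower bounds open. Their assumptions and ours are not nested, and their bound gains nothing from variation of the gate.

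It is known that covariates in the weights help with identification [6], and that a logistic gate can identify a two-component model [2]. We know of no earlier minimax theory across router strengths for several unseparated experts.

**Challenges.** If the experts have spread $\delta$, the $p$th input derivative of their $r$th conditional moment carries a signal of size $\rho^p\delta^r$. One must find which collections of these derivatives determine the experts, and how stably. The router is a nuisance parameter that such a collection may fail to identify. Moreover, some experts may be much closer to the mean than $\delta$, so several scales coexist.

### 2.2 Fundamental Properties of the Model

The upper bounds use an all-orders version of the usual linear independence conditions [5, 18].

**Definition 1 (Strong identifiability).** The family $f$ is *strongly identifiable* if no nontrivial finite linear combination of the functions

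$$\varphi(x)^\alpha e^{b^\top\varphi(x)}\,\partial_\eta^\gamma f(y|x,\eta),\qquad(\alpha,\gamma,b,\eta)\in\mathbb N^d\times\mathbb N^q\times\mathbb R^d\times\Theta,$$

vanishes almost everywhere.

**Examples.** Let $\varphi(X)$ have a density, and let $f$ be Gaussian with known covariance and a possibly vector-valued mean $h(x,\eta)$. Suppose that $h$ and each of its $\eta$-derivatives are bounded, and that $h(x,\cdot)$ is an injective immersion for almost every $x$. This includes $h=h_0(x)+\eta$ for any bounded frozen network $h_0$. Then (2) and Definition 1 hold. Indeed, for fixed $x$ the functions $\partial_\eta^\gamma f(\cdot|x,\eta)$ are independent, because Gaussian convolution is injective on finitely supported distributions. Their coefficients are exponential polynomials in $\varphi(x)$, which must then vanish identically.

The same argument, applied to the scalar $\eta^\top V$, covers $h=\tanh(\eta^\top V)$ when $(\varphi(X),V)$ is bounded and has a joint density. The condition fails for such experts if they share two or more coordinates with the router. It also fails for Gaussian experts with both a free intercept and a free variance.

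For $z\in\mathbb R^d$, define

$$Z_G(z)=\sum_j\pi_je^{\beta_j^\top z},\qquad m_{G,\gamma}(z)=Z_G(z)^{-1}\sum_j\pi_je^{\beta_j^\top z}\eta_j^\gamma.$$

With $N=2(k+1)^2$, put

$$\mathcal D(G,G')=\max_{|\alpha|+|\gamma|\le N}\rho^{|\alpha|}\,\big|\partial^\alpha(m_{G,\gamma}-m_{G',\gamma})(0)\big|.\tag{3}$$

**Proposition 1 (Hellinger geometry).** Pointwise, $|\sqrt{p_G}-\sqrt{p_{G'}}|\lesssim\mathcal D(G,G')H_N/\underline f^{1/2}$. Hence $d_H(p_G,p_{G'})\lesssim\mathcal D(G,G')$. If $f$ is strongly identifiable, then $d_H(p_G,p_{G'})\asymp\mathcal D(G,G')$.

**Proposition 2 (Model convergence).** If $f$ is strongly identifiable, then $\sup_G\mathbb E_G\,d_H(p_{\widehat G_n},p_G)\lesssim n^{-1/2}$.

Both are proved in Appendix B. They hold on any compact parameter set, whether or not the slopes are well conditioned and whether or not $\eta_0$ is fixed.

## 3 Convergence Analysis of Parameter Estimation

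### 3.1 Balanced Setting

Let $k\ge6$, fix $1/(k+1)<\bar\pi<1/6$, and set $\Xi_{\rm bal}=\{G\in\Xi:\max_j\pi_j\le\bar\pi\}$. Define

$$\mathcal R_0(\epsilon,\rho)=\min\big\{\epsilon^{1/(2k)},\ \epsilon^{1/2}\rho^{-1},\ \epsilon\rho^{-3}\big\}.\tag{4}$$

**Theorem 1.** Let $f$ be strongly identifiable. For all $G,G'\in\Xi_{\rm bal}$ we have $W_1(\mu_G,\mu_{G'})\lesssim\mathcal R_0(d_H(p_G,p_{G'}),\rho)$. Consequently,

$$\sup_{G\in\Xi_{\rm bal}}\mathbb E_G\,W_1(\mu_{\widehat G_n},\mu_G)\lesssim\mathcal R_0(n^{-1/2},\rho).$$

The first term of (4) uses $2k$ moments of the experts and no information from the router. The second uses two moments and two input derivatives. The third uses the conditional mean and three derivatives. No other use of the data does better.

**Theorem 2.** For every $f$ satisfying (2), every $n\ge1$ and every $\rho\in[0,1]$,

$$\inf_{\widehat\mu_n}\sup_{G\in\Xi_{\rm bal}}\mathbb E_G\,W_1(\widehat\mu_n,\mu_G)\gtrsim\mathcal R_0(n^{-1/2},\rho).$$

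### 3.2 General Setting

Without the cap on the load, three derivatives of the conditional mean no longer determine the experts. For example, give the values $-1,0,1$ the loads $\frac16,\frac23,\frac16$ and the logits $-z,0,z$. The conditional mean is

$$\frac{\sinh z}{2+\cosh z}=\frac z3+O(z^5).$$

Stretching the values and shrinking the slopes by the same factor is then invisible at third order. The proof shows that there is exactly one more type of degeneracy, which involves three experts of total load $1/2$. Define

$$\mathcal R(\epsilon,\rho)=\min\Big\{\epsilon^{1/(2k)},\ \epsilon^{1/2}\rho^{-1},\ \max\big(\epsilon\rho^{-3},\,\epsilon^{2/3}\rho^{-4/3}\big),\ \epsilon\rho^{-4}\Big\}.\tag{5}$$

**Theorem 3.** Let $f$ be strongly identifiable. For all $G,G'\in\Xi$ we have $W_1(\mu_G,\mu_{G'})\lesssim\mathcal R(d_H(p_G,p_{G'}),\rho)$. Consequently,

$$\sup_{G\in\Xi}\mathbb E_G\,W_1(\mu_{\widehat G_n},\mu_G)\lesssim\mathcal R(n^{-1/2},\rho).$$

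**Theorem 4.** For every $f$ satisfying (2), every $n\ge1$ and every $\rho\in[0,1]$,

$$\inf_{\widehat\mu_n}\sup_{G\in\Xi}\mathbb E_G\,W_1(\widehat\mu_n,\mu_G)\gtrsim\mathcal R(n^{-1/2},\rho).$$

For $k\ge6$, this bound persists when the loads are capped at any fixed number larger than $1/6$.

Most of the picture carries over to ordinary softmax MoE and to unknown strength.

**Corollary 1.** Let $f$ be strongly identifiable.

(i) If $\eta_0$ is also unknown, the risk bounds of Theorems 1–4 hold whenever $\rho\ge n^{-(k-1)/(4k)}$.

(ii) The MLE over $(\rho,G)\in[0,1]\times\Xi$ has risk $O(\mathcal R(n^{-1/2},\rho)+n^{-1/4})$ at the true $\rho$. It is therefore optimal in the first four regimes without knowing $\rho$.

### 3.3 Practical Implications

*1. A weak router removes $k$ from the exponent.* Accuracy $r$ costs $r^{-4k}$ samples under input-free gating. Under softmax gating it costs at most of order $(r\rho)^{-4}$, and of order $r^{-2}$ at fixed $\rho>0$, however much the experts overlap.

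*2. Load balancing has a statistical benefit.* At high accuracy, a cap below $1/6$ reduces the sample complexity from $r^{-2}\rho^{-8}$ to $r^{-2}\rho^{-6}$.

*3. Distinct slopes are not enough.* With $\beta_j=j\beta$, the minimax risk is at least of order $n^{-1/4}$ even at $\rho=1$. An example is given at the end of Appendix A.3.

## 4 Conclusion

We have found the minimax rate for estimating $k\ge4$ unseparated prompts at every router strength in $[0,1]$, and shown that the MLE attains it. We have not treated $k\le3$ or tracked the dependence of constants on $k$ and $d$. The rates for routers of rank less than $k$ are not determined here. For families that violate Definition 1, we have proved only the lower bounds.

## A Proof of Main Results

### A.1 Proof of Theorems 1 and 3

The upper bounds rest on the following lemma, proved in Appendix A.2.

**Lemma 1.** Let $k\ge4$, and let $\pi,\pi'$ be probability vectors on $\{0,\dots,k\}$ with entries at least $\underline\pi$. Let $t,t'\in\mathbb R^{k+1}$ have mean zero and variances $v=1\ge v'$ under $\pi,\pi'$ respectively. Let the matrix $M$ satisfy

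$$M\mathbf 1=\mathbf 1,\qquad\pi'^\top M=\pi^\top,\qquad\|M\|+\|M^{-1}\|\lesssim1.\tag{6}$$

For $u\in\mathbb R^{k+1}$, put

$$m_r(u)=\frac{\sum_j\pi_jt_j^re^{u_j}}{\sum_j\pi_je^{u_j}},\qquad m_r'(u)=\frac{\sum_j\pi_j'(t_j')^re^{(Mu)_j}}{\sum_j\pi_j'e^{(Mu)_j}}.$$

Let $\varepsilon_p$ be the largest absolute value at $0$ of a derivative of $m_1'-m_1$ of order at most $p$. Define $\zeta_p$ likewise from $m_2'-m_2$. Then $\xi:=W_1(\sum_j\pi_j\delta_{t_j},\sum_j\pi_j'\delta_{t_j'})$ satisfies

- (a) $\xi\lesssim\varepsilon_2+\zeta_2$;
- (b) $\xi\lesssim\varepsilon_3+\zeta_1$;
- (c) $\xi\lesssim\varepsilon_4$;
- (d) $\xi^2\lesssim\varepsilon_3+\zeta_0$;
- (e) $\xi\lesssim\varepsilon_3$, provided that $\max_j\pi_j\le\bar\pi<1/6$.

*Proof of Theorems 1 and 3.* Let $\epsilon=d_H(p_G,p_{G'})\le1$. By Proposition 1, $\mathcal D(G,G')\lesssim\epsilon$.

**Step 1: The input-free bound.** The measure $\mu_G-\mu_{G'}$ has at most $2k+1$ atoms, since $\eta_0$ is shared. The interpolation bound (17) of Appendix B gives $|\int F\,d(\mu_G-\mu_{G'})|\lesssim\epsilon\|F\|_{C^{2k}}$. Mollifying a 1-Lipschitz function at scale $h\le1$ yields $W_1\lesssim h+\epsilon h^{1-2k}$. Hence $W_1\lesssim\epsilon^{1/(2k)}$. From now on let $\rho>0$.

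**Step 2: Reduction to Lemma 1.** As in [3], choose a unit vector $\omega$ with $|\omega^\top(\eta_i-\eta_j')|\gtrsim\|\eta_i-\eta_j'\|$ for all $i,j$. A random direction works with positive probability. It suffices to bound $W_1$ between the projections on $\omega$, whose means differ by $O(\epsilon)$.

By symmetry, assume that the projection of $\mu_G$ has the larger standard deviation $\delta$. The case $\delta=0$ is trivial. Otherwise, center both projections and divide by $\delta$ to obtain $t$ and $t'$. Then $W_1\lesssim\epsilon+\delta\xi$ and $\xi\lesssim1$.

By the singular value decomposition, the spans of the two sets of slopes have orthonormal bases $U,U'$ with $U^\top U'$ diagonal and nonnegative. Put $P=U+U'$. Both $U^\top P$ and $U'^\top P$ have singular values in $[1,2]$. So $u_j=z_0+\beta_j^\top Pz$ defines a linear bijection $(z_0,z)\mapsto u$ of $\mathbb R^{k+1}$ that is bounded in both directions.

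Define $(Mu)_j=z_0'+\beta_j'^\top Pz$, with $z_0'$ chosen so that $\pi'^\top Mu=\pi^\top u$. Then (6) holds. Softmax ignores common shifts of the logits, so (3) gives

$$\varepsilon_p\lesssim\frac{\epsilon}{\delta\rho^p},\qquad\zeta_p\lesssim\frac{\epsilon}{\delta^2\rho^p}\qquad(p\le4).$$

**Step 3: Eliminating $\delta$.** Put $r=\delta\xi$. Part (a) gives $r^2\lesssim\delta^2\xi\lesssim\epsilon/\rho^2$. In the balanced setting, (e) gives $r\lesssim\epsilon/\rho^3$. This proves the inequality of Theorem 1.

In general, (c) gives $r\lesssim\epsilon/\rho^4$, while (b) and (d) give

$$\xi\lesssim\frac\epsilon{\delta\rho^3}+\frac\epsilon{\delta^2\rho},\qquad\xi^2\lesssim\frac\epsilon{\delta\rho^3}+\frac\epsilon{\delta^2}.$$

There are three cases.

- If the first term dominates in the first bound, then $r\lesssim\epsilon/\rho^3$.
- If the second term dominates in the second bound, then $r^2\lesssim\epsilon$. Multiplying by $r\lesssim\epsilon/\rho^4$ gives $r^3\lesssim\epsilon^2/\rho^4$.
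- Otherwise, multiplying the two bounds gives $r^3\lesssim\epsilon^2/\rho^4$.

This proves the inequality of Theorem 3.

Finally, $\mathcal R(s\epsilon,\rho)\le(1+s)\mathcal R(\epsilon,\rho)$ for $s\ge0$, and the same holds for $\mathcal R_0$. Proposition 2 now gives the risk bounds. ∎

### A.2 Proof of Lemma 1

**Step 1: Taylor coefficients.** Define the forms

$$(\lambda,S,K)=\sum_j\pi_j\,(u_j,u_j^2,u_j^3),\qquad(g,A,C,D)=\sum_j\pi_jt_j\,(u_j,u_j^2,u_j^3,u_j^4).$$

Define their primed versions using $\pi'$, $t'$ and $Mu$. We identify each form with its symmetric multilinear version. All estimates below are for bounded arguments. Put

$$Q=S'-S,\qquad\kappa=\|Q\|\lesssim1.$$

By (6), $\lambda'=\lambda$ and $Q(\mathbf 1,\cdot)=0$.

Let $Z,Z'$ be the denominators of $m_1,m_1'$. Then $Z'-Z=Q/2+(K'-K)/6+\cdots$ and $m_1=g+(A/2-g\lambda)+\cdots$. Comparing coefficients in $m_1'Z'-m_1Z=m_1(Z'-Z)+(m_1'-m_1)Z'$ gives

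$$\begin{gathered}g'-g=O(\varepsilon_1),\qquad A'-A=O(\varepsilon_2),\qquad C'-C=3gQ+O(\varepsilon_3),\\ D'-D=4g(K'-K)+6AQ-12g\lambda Q+O(\varepsilon_4).\end{gathered}\tag{7}$$

In multilinear form, the cubic identity is

$$(C'-C)(a,b,c)=g(a)Q(b,c)+g(b)Q(a,c)+g(c)Q(a,b)+O(\varepsilon_3).\tag{8}$$

The numbers $\pi_i'M_{ij}$ form a signed coupling of $\pi'$ and $\pi$. By Kantorovich duality,

$$\xi=\sup_{\operatorname{Lip}F\le1}\ \sum_{i,j}\pi_i'M_{ij}\big(F(t_i')-F(t_j)\big).\tag{9}$$

As matrices, $S^{-1}A=\operatorname{diag}(t)$ and $S'^{-1}A'=M^{-1}\operatorname{diag}(t')M$. Their difference controls every $M_{ij}(t_i'-t_j)$. Thus, for any $M$ satisfying (6),

$$\xi\lesssim\|S'-S\|+\|A'-A\|.\tag{10}$$

**Step 2: Part (a).** Write $\Delta=\varepsilon_2+\zeta_2$ and $\widetilde M=\operatorname{diag}(\pi')^{-1}M^{-\top}\operatorname{diag}(\pi)$. Apply the quadratic identity in (7) first to $t,t'$, and then to their centered squares. Since $|v'-1|\le\Delta$, we obtain

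$$t_i'M_{ij}=\widetilde M_{ij}t_j+O(\Delta),\qquad(t_i'^2-1)M_{ij}=\widetilde M_{ij}(t_j^2-1)+O(\Delta).$$

Eliminating $\widetilde M_{ij}$ gives $M_{ij}(t_i'-t_j)(t_i't_j+1)=O(\Delta)$. The linear identity in (7) gives $\sum_i\pi_i'M_{ij}(t_i'-t_j)=O(\Delta)$ for each $j$.

Let $F$ be 1-Lipschitz. Let $a_j$ be the slope of its chord between $t_j$ and $-1/t_j$, with $a_j=0$ if $t_j=0$. Then

$$|F(s)-F(t_j)-a_j(s-t_j)|\le4|s-t_j|\,|st_j+1|.$$

Indeed, for $t_j\ne0$ the left side is at most twice the distance from $s$ to the nearer endpoint of the chord. The farther endpoint is at distance at least $1/(2|t_j|)$. Substituting in (9) proves (a).

**Step 3: Separating the experts near the mean.** Suppose that one of (b)–(e) fails. Take a sequence along which its right side is of smaller order than its left side. In each case $\varepsilon:=\varepsilon_3=o(\xi)$. By (10),

$$\xi\lesssim\kappa,\qquad\varepsilon=o(\kappa).$$

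Pass to a subsequence on which $\pi,\pi',t,t',M$ and $Q/\kappa$ converge. Let $J=\{j:\lim t_j\ne0\}$, and let $I$ be its complement. The limits of $A$ and $A'$ agree and have rank $|J|\ge2$. After relabeling the primed experts, $J$ is also the support of $\lim t'$.

Put $E=\mathbb R^J$ and $\tau=\max_{l\in I}|t_l|\to0$, with $\tau=0$ if $I$ is empty. Comparing singular values of $A$ and $A'$ gives $\max_{l\in I}|t_l'|\lesssim\tau+\varepsilon$. Set

$$\omega_1=\tau\kappa+\varepsilon,\qquad\omega_2=\tau^2\kappa+\varepsilon.$$

Both are $o(\kappa)$. We claim that the blocks of $M$ and $Q$ satisfy

$$\|M_{IJ}\|+\|Q_{JI}\|\lesssim\omega_1,\qquad\|M_{JI}\|+\|Q_{II}\|\lesssim\omega_2.\tag{11}$$

The $JJ$ block of $A'-A=O(\varepsilon)$ shows that $M_{JJ}^{-1}$ is bounded. The $JI$ block then gives $\|M_{JI}\|\lesssim\tau\|M_{IJ}\|+\varepsilon\to0$, so $M_{II}^{-1}$ is bounded too. Since $Q_{JI}=S'_{JI}$, it follows that $\|M_{IJ}\|\lesssim\|Q_{JI}\|+\varepsilon$.

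For $a\in E$ and $x\in\mathbb R^I$, identity (8) at $(a,a,x)$ gives

$$g(a)Q(a,x)=O(\tau\|M_{IJ}\|+\tau\kappa+\varepsilon).$$

Now $\|g|_E\|\gtrsim1$, and the norm of a product of two linear forms is comparable to the product of their norms. Absorbing the term $\tau\|M_{IJ}\|$ proves the first bound in (11), and hence the bound on $M_{JI}$. Identity (8) at $(a,x,x)$ then gives $g(a)Q(x,x)=O(\omega_2)$. This proves (11).

We next compare two products on $E$. The link between associativity and diagonalizable cubic forms is familiar from tensor decomposition [1]. Write $ab$ for the coordinatewise product, and define

$$\begin{gathered}a*b=M_{JJ}^{-1}\big((M_{JJ}a)(M_{JJ}b)\big),\qquad e=\mathbf 1_J,\\ z=(1/t_j)_{j\in J},\qquad z'=M_{JJ}^{-1}(1/t_j')_{j\in J},\qquad w=g(z)=\sum_{j\in J}\pi_j.\end{gathered}$$

On $E$ we have $g=A(e,\cdot)$, $g(e)=O(\tau)$ and $Q(e,\cdot)=-Q(\mathbf 1_I,\cdot)=O(\omega_1)$. By (11), $M_{JJ}e=e+O(\omega_2)$, and the terms indexed by $I$ contribute $O(\omega_2)$ to $S',K',A',C',D'$ on $E$. So the following hold on $E$ up to $O(\omega_2)$:

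$$\begin{gathered}e*a=a,\qquad C'(a,b,c)=A(a*b,c),\qquad S'(a,b)=C'(z',a,b),\\ D'(a,b,c,u)=C'(a*b,c,u),\qquad K'(a,b,c)=S'(a*b,c).\end{gathered}\tag{12}$$

The unprimed versions hold exactly for the product $ab$. Since $A$ is uniformly nondegenerate on $E$, (8) gives $a*b-ab=O(\kappa)$. Hence $K'-K=O(\kappa)$ on $E$. Subtracting $S=C(z,\cdot,\cdot)$ from the formula for $S'$ in (12), and using (8), we also get

$$\begin{aligned}A(z'-z,a)&=Q(e,a)+O(\omega_2),\\(1-w)Q(a,b)&=g(a)Q(z,b)+g(b)Q(z,a)+C'(z'-z,a,b)+O(\omega_2).\end{aligned}\tag{13}$$

In particular, $z'-z=O(\omega_1)$.

**Step 4: The two degeneracies.** Let $\bar Q$ be the limit of $Q/\kappa$ on $E$. It is nonzero by (11), and $\bar Q(e,\cdot)=0$. In statements about $\bar Q$, the symbols $g,A,t,z,w$ denote their limits. By (13),

$$(1-w)\bar Q(a,b)=g(a)\bar Q(z,b)+g(b)\bar Q(z,a).\tag{14}$$

Let $H\subset E$ be the kernel of the limit of $g$. Then $e\in H$ and $E=H\oplus\mathbb Rz$. The limit of $A$ is nondegenerate on $H/\mathbb Re$, which has dimension $|J|-2$.

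For $a,b\in H$, (8) and (12) give $a*b=ab+Q(a,b)e+o(\kappa)$. Insert this in the formula for $D'$ and apply (8) again. For $a,b,c\in H$ and $u\in E$, the limit of $(D'-D)(a,b,c,u)/\kappa$ is

$$A(a,b)\bar Q(c,u)+\bar Q(a,b)A(c,u)+g(u)\bar Q(ab,c).\tag{15}$$

This expression is therefore symmetric in $a,b,c$.

Suppose that $w=1$. Then $I$ is empty, and (14) gives $\bar Q(z,\cdot)=0$. Take $u\in H$, equate (15) with its version in which $b$ and $c$ are exchanged, and take the $A$-trace over $(a,b)$ on $H/\mathbb Re$. This space has dimension $k-1$, so

$$(k-3)\bar Q+(\operatorname{tr}\bar Q)A=0\quad\text{on }H.$$

A second trace gives $(2k-4)\operatorname{tr}\bar Q=0$. Since $k\ge4$, $\bar Q$ vanishes on $H$, and hence on $E$. This is a contradiction.

Thus $w<1$, and (14) becomes

$$\bar Q(a,b)=g(a)\phi(b)+g(b)\phi(a),\qquad\phi:=\frac{\bar Q(z,\cdot)}{1-w}\ne0,\qquad\phi(e)=0.$$

Taking $a=z$ gives $(1-2w)\phi=\phi(z)g$. There are two cases.

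*Case 1: $\phi$ vanishes on $H$.* Then $\bar Q=\chi\,g\otimes g$ with $\chi\ne0$, and $w=1/3$. For $a\in H$ we now have $a*u=au+o(\kappa)$ for every $u\in E$. Compute $(D'-D)(a,b,z,z)/\kappa$ from (12) for $a,b\in H$. Multiplying $a$ with $b$ gives the limit $3\chi w^2A(a,b)$. Multiplying $a$ with $z$ gives the limit $0$. So $A$ vanishes on $H$, and $|J|=2$.

*Case 2: $\phi$ does not vanish on $H$.* Then $w=1/2$ and $\phi(z)=0$. Expression (15) equals $2g(u)A(a,b)\phi(c)$, and its symmetry forces $A$ to have rank at most one on $H$. Since $\phi$ is nonzero on $H/\mathbb Re$, we get $|J|=3$.

**Step 5: Parts (e), (b) and (c).** In both cases $w=|J|/6$. This is impossible under the hypothesis of (e), which proves (e).

For (b), we have $\zeta_1=o(\kappa)$. Put $\tilde t=M^{-1}t'$, so that $S'(\tilde t,\cdot)=g'$ and $S(t,\cdot)=g$. The gradients of $m_2$ and $m_2'$ at zero are $A(t,\cdot)-v\lambda$ and $A'(\tilde t,\cdot)-v'\lambda$. Hence $\tilde t_J-t_J=o(\kappa)$. On $E$, it follows that

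$$Q(\tilde t,\cdot)=S(t-\tilde t,\cdot)+O(\varepsilon)=o(\kappa).$$

Since $g(t)=1$, the limit reads $\phi+\phi(t)g=0$. Evaluating at $t$ gives $\phi(t)=0$, and then $\phi=0$. This contradiction proves (b).

For (c), we have $\varepsilon_4=o(\kappa)$. Restrict the quartic identity in (7) to $E$ and differentiate it in the direction $e$. By (12), up to $o(\kappa)$,

$$\partial_e(D'-D)=4(C'-C)=12gQ,\qquad\partial_e(K'-K)=3Q,\qquad\partial_eQ=0.$$

Also $\partial_eA=2g$, $\partial_e\lambda=w$, $\partial_eg=o(1)$ and $K'-K=O(\kappa)$. Therefore

$$12gQ=12gQ+12gQ-12w\,gQ+o(\kappa).$$

So $(1-w)g\bar Q=0$, a contradiction. This proves (c).

**Step 6: Part (d).** Now $\varepsilon+\zeta_0=o(\xi^2)$. With $\tilde t=M^{-1}t'$ as before,

$$Q(t,\tilde t)=g'(t)-g(\tilde t)=v-v'+O(\varepsilon)=O(\varepsilon+\zeta_0).\tag{16}$$

In Case 1, the left side divided by $\kappa$ tends to $\chi\ne0$, which is impossible. So we are in Case 2.

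The Gram determinant of $A$ on $(e,z)$ tends to $-1/4$. Let $y\in E$ be a unit vector that is $A$-orthogonal to $e$ and $z$. Then $(e,z,y)$ is a uniformly well-conditioned basis of $E$, and

$$g(y)=0,\qquad\lambda(y)=S(e,y)=A(z,y)=0.$$

Since $\phi(e)=\phi(z)=0$ and $\phi\ne0$, we have $|Q(y,z)|\asymp\kappa$. By (13), the other entries of $Q$ in this basis are $O(\omega_1)$.

*The experts in $I$ are negligible.* Choose $l\in I$ with $|t_l|=\tau$, and let $x$ be the $l$th coordinate vector. Identity (8) at $(y,z,x)$ gives

$$wQ(y,x)=-\pi_lt_lQ(y,z)+O(\omega_2).$$

Let $\tilde y$ have $J$-part $y$ and $I$-part $-M_{II}^{-1}M_{IJ}y=O(\omega_1)$, so that $(M\tilde y)_I=0$. By (11), $S'(\tilde y,x)=O(\omega_2)$ and $C'(\tilde y,x,x)=O(\omega_2^2)$. In particular,

$$C(\tilde y,x,x)=t_lS(\tilde y,x)=-t_lQ(\tilde y,x)+O(\tau\omega_2).$$

Apply (8) at $(\tilde y,x,x)$. Since $g(\tilde y)=o(1)$ and $Q_{II}=O(\omega_2)$, we get

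$$(1-2\pi_l)\,t_l\,Q(y,x)=O(\varepsilon)+o(\omega_2).$$

The set $I$ has $k-2\ge2$ elements, and its total load tends to $1/2$. So $1-2\pi_l\gtrsim1$. Combining the two formulas for $Q(y,x)$ yields $\tau^2\kappa\lesssim\varepsilon+o(\omega_2)$. Consequently,

$$\omega_2\lesssim\varepsilon,\qquad\omega_1\lesssim\sqrt\varepsilon=o(\xi).$$

*The variance determines $S(y,z)$ up to sign.* Put $\alpha=S(y,z)$, $\alpha'=S'(y,z)$ and $\theta=|\alpha|+|\alpha'|\gtrsim\kappa$. By (12), the left side of (8) is $O(\varepsilon)$ on $E$ when one argument is $e$. Using $(e,z,z)$ and then $(e,e,z)$ gives

$$Q(e,z)=O(\tau\omega_1+\varepsilon)=O(\varepsilon),\qquad Q(e,e)=O(\varepsilon).$$

The first line of (13) now gives $z'-z=O(\omega_1)\,y+O(\varepsilon)$. Also $C'(y,z,z)=\alpha+O(\kappa)=O(\theta)$. Since $1-3w\to-1/2$, the second line of (13) at $(z,z)$ gives

$$Q(z,z)=O(\omega_1\theta+\varepsilon).$$

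From $S'(\tilde t,\cdot)=g+O(\varepsilon)$ and (11), we have $\tilde t_I=O(\tau+\varepsilon)$. Thus (16) implies $Q(t_J,\tilde t_J)=O(\varepsilon+\zeta_0)$. Write

$$t_J=s_1e+s_2z+s_3y,\qquad\tilde t_J=s_1'e+s_2'z+s_3'y.$$

Applying $g$ shows that $s_2,s_2'\to2$. The relations $S(t,y)=0$ and $S'(\tilde t,y)=O(\varepsilon)$ give

$$s_3=-\frac{s_2\alpha}{S(y,y)},\qquad s_3'=-\frac{s_2'\alpha'}{S(y,y)}+O(\omega_1).$$

Both are $O(\theta)$. Expanding in the basis, with $Q(y,z)=\alpha'-\alpha$, gives

$$Q(t_J,\tilde t_J)=-\frac{s_2s_2'}{S(y,y)}(\alpha'-\alpha)(\alpha'+\alpha)+O(\omega_1\theta+\varepsilon).$$

The larger of $|\alpha'\pm\alpha|$ equals $\theta\gtrsim\xi$. Therefore

$$\min_\pm|\alpha'\pm\alpha|\lesssim(\varepsilon+\zeta_0)/\theta+\omega_1=o(\xi).$$

*The sign does not matter.* We already know that $\xi\lesssim\kappa\asymp|\alpha'-\alpha|$. Let $\sigma$ be the linear map that sends $y$ to $-y$ and fixes $e$, $z$ and $\mathbb R^I$. It preserves $\mathbf 1$, $\lambda$ and $A$, so $M\sigma$ satisfies (6). Replacing $M$ by $M\sigma$ changes the $(y,z)$ entry of $S'-S$ to $-\alpha'-\alpha$, while all other entries remain $O(\omega_1)$. By (10), $\xi\lesssim|\alpha'+\alpha|+\omega_1$.

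Together these bounds give $\xi=o(\xi)$, a contradiction. This proves (d). ∎

### A.3 Proof of Theorems 2 and 4

Let $\epsilon=n^{-1/2}$. By Le Cam's two-point bound and Proposition 1, a lower bound of order $r$ follows from two parameters whose sets of experts are at Hausdorff distance $\gtrsim r$, and for which $\mathcal D\le c_0\epsilon$ with a small constant $c_0$.

We take $\eta_j=\eta_0+\delta t_j\omega$, where $\omega$ is a fixed unit vector, $t_0=0$ and $\sum_j\pi_jt_j=0$. We specify the router by independent linear forms $u_1,\dots,u_k$ on $\mathbb R^k$, and define $u_0$ by $\sum_j\pi_ju_j=0$. The forms $u_j-u_0$ are then independent. Using them as the first $k$ coordinates of $\mathbb R^d$ makes the slopes orthonormal. Every sufficiently small perturbation of the forms, written in the same coordinates, satisfies the singular value constraint.

Define $m_r,g,A,C,S$ from $\pi,t,u$ as before. Since the logits are centered,

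$$m_r=\sum_j\pi_jt_j^r+\sum_j\pi_jt_j^ru_j+\cdots,\qquad m_1=g+\frac A2+\frac{C-3gS}6+\cdots.$$

For two such models, $\mathcal D\lesssim\max\rho^{|\alpha|}\delta^r|\partial^\alpha(m_r-m_r')(0)|$, where the maximum is over $r\ge1$ and $|\alpha|+r\le N$.

**The first pair.** Let $\pi_j=1/(k+1)$, and fix distinct nonzero $t_1,\dots,t_k$ with sum zero. Consider the map

$$(\pi_j,t_j)_{j=1}^k\mapsto\Big(\sum_j\pi_jt_j^r\Big)_{r=1}^{2k}.$$

Its Jacobian is invertible, because a polynomial of degree at most $2k$ that vanishes at $0$ and doubly at $t_1,\dots,t_k$ is zero. So we can fix a nearby $(\pi',t')\ne(\pi,t)$, with $t_0'=0$, that has the same moments up to order $2k-1$. The supports differ, since on a common support these moments would determine the loads.

For $j\ge1$, put $u_j=\sum_{i=0}^{k-1}z_it_j^i$ and $u_j'=\sum_{i=0}^{k-1}z_i(t_j')^i$. The following quantities involve only moments of order at most $2k-1$, so they agree in the two models:

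- $m_r(0)$ for $r\le2k-1$;
- $\nabla m_r(0)$ for $r\le k$;
- $\nabla^2m_1(0)$.

Consequently,

$$\mathcal D\lesssim\delta^{2k}+\rho\delta^{k+1}+\rho^2\delta^2+\rho^3\delta.$$

The second term is the geometric mean of the first and the third. The Hausdorff distance is of order $\delta$. Taking $\delta=c\,\mathcal R_0(\epsilon,\rho)$ with $c$ small proves Theorem 2. It also proves Theorem 4 for $\rho\le\epsilon^{1/5}$, where $\mathcal R=\mathcal R_0$.

**The second pair.** Let $\rho\ge\epsilon^{1/5}$. Give experts $1,2,3$ the load $1/6$ each and the values $(t_1,t_2,t_3)=(1,1,-2)$. Give the other $k-2$ experts the load $1/(2k-4)$ and the value $0$. In coordinates $(x,y,z,u_4,\dots,u_k)$, set

$$(u_1,u_2,u_3)=(y+x,\ y-x,\ z),\qquad h=y-z.$$

For small $s>0$, define the second model by

$$\pi_1'=\pi_2'=\pi_3'=\frac{1+s^2/3}6,\qquad\pi_0'=\pi_0-\frac{s^2}6,\qquad(t_1',t_2',t_3')=\frac{(1+s,\,1-s,\,-2)}{1+s^2/3},$$

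and $(u_1',u_2',u_3')=(y'+x',\,y'-x',\,z')$, where

$$x'=\frac{x-\frac23sh}{\sqrt{1-s^2}},\qquad z'=z+\tfrac23sx-\tfrac29s^2h,\qquad y'=z'+h-sx'.$$

Experts $4,\dots,k$ are unchanged. Both models have mean $0$ and variance $1$. The following identities are exact:

$$3g'=y'+sx'-z'=h=3g,$$

$$3A'=(y'+sx')^2+(1-s^2)x'^2-z'^2=y^2+x^2-z^2=3A.$$

Up to $O(s^2)$, we have $(x',y',z')=(x-\frac23sh,\ y-\frac13sx,\ z+\frac23sx)$, and hence $u_0'=u_0+O(s^2)$. Expanding gives

$$S'-S=-\tfrac23sxh+O(s^2),\qquad C'-C=-\tfrac23sxh^2+O(s^2).$$

Since $3g=h$, the third derivatives of $m_1$ and $m_1'$ differ by $O(s^2)$. All remaining derivatives differ by $O(s)$. Therefore

$$\mathcal D\lesssim s^2\delta\rho^3+s\delta\rho^4+s\delta^2\rho+s\delta^3,$$

while the Hausdorff distance is of order $s\delta$. Choose

$$r=c\min\{\epsilon^{2/3}\rho^{-4/3},\ \epsilon\rho^{-4}\},\qquad\delta=\rho\sqrt r,\qquad s=\sqrt r/\rho.$$

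Then $s\delta=r$, and $s\le\sqrt c$ because $\rho\ge\epsilon^{1/5}$. Moreover, $\mathcal D\lesssim r^{3/2}\rho^2+r\rho^4\lesssim c\epsilon$. Since $r\ge c\,\mathcal R(\epsilon,\rho)$, this proves Theorem 4. For $k\ge6$, all loads in both pairs are at most $1/6+O(c)$, which gives its last assertion. ∎

**Collinear slopes.** For the claim in Section 3.3, take $\rho=1$ and $\beta_j=j\beta$. Let $P_0,\dots,P_{k-1}>0$ and $P_{-1}=P_k=0$. Put $\pi_j\propto P_j+P_{j-1}$, $t_j=P_{j-1}/(P_j+P_{j-1})$ and $\eta_j=\eta_0+\delta t_j\omega$. The factor $\sum_jP_je^{j\beta^\top z}$ cancels from the conditional mean, leaving $m_1(z)=e^{\beta^\top z}/(1+e^{\beta^\top z})$ for every $P$. Compare $P\equiv1$ with the sequence obtained by changing $P_1$ to $2$. Then $\mathcal D\lesssim\delta^2$, while the Hausdorff distance is of order $\delta$. This gives the lower bound $n^{-1/4}$.

### A.4 Proof of Corollary 1

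(i) In Appendix A.1, only Step 1 uses that $\eta_0$ is known. The term it provides is redundant in $\mathcal R_0(n^{-1/2},\rho)$ and $\mathcal R(n^{-1/2},\rho)$ when $\rho\ge n^{-(k-1)/(4k)}$. Enlarging the parameter space preserves the lower bounds.

(ii) Propositions 1 and 2 apply to the union of the models, after absorbing the strength into the slopes. Consider two models at Hellinger distance $\epsilon$, with strengths $\rho_1\ge\rho_2$, one of which is $\rho$. Fix a small $c>0$. If $\rho_2\ge c\rho_1$, apply Theorem 3 with $L/c$ in place of $L$.

Otherwise, project as in Appendix A.1, and let $\delta_1,\delta_2$ be the two standard deviations. The gradient and Hessian of the $i$th conditional mean at zero have norms of order $\rho_i\delta_i$ and $\rho_i^2\delta_i$. To see this, note that after scaling they are $g$ and $A$ restricted to $\ker\lambda$. On that hyperplane $g(t)=1$, and for distinct coordinate vectors $e_a,e_b,e_c$,

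$$A(e_a/\pi_a-e_b/\pi_b,\ e_a/\pi_a-e_c/\pi_c)=t_a/\pi_a.$$

Proposition 1 therefore gives $\rho_2\delta_2\lesssim\rho_1\delta_1+\epsilon$ and

$$\rho_1^2\delta_1\lesssim\rho_2^2\delta_2+\epsilon\lesssim c\rho_1^2\delta_1+\epsilon.$$

For small $c$, this yields $\delta_1\lesssim\epsilon/\rho^2$. Comparing variances gives $\delta_2\lesssim\delta_1+\sqrt\epsilon$. Together with Step 1 of Appendix A.1,

$$W_1\lesssim\min\{\epsilon^{1/(2k)},\,\epsilon\rho^{-2}\}+\sqrt\epsilon\le\mathcal R(\epsilon,\rho)+\sqrt\epsilon.$$

Taking expectations completes the proof. ∎

## B Proof of Auxiliary Results

The route from a moment description of $d_H$ to a log-free rate follows [3]. Clearing both softmax denominators follows [18].

### B.1 Proof of Proposition 1

We use Kergin interpolation [8, 9]. Let $a_0,\dots,a_N$ be points of a compact convex set, with repetitions allowed, and let $F$ be $C^N$ near that set. Let $\Delta_r$ be the standard simplex, with volume $1/r!$. The polynomial

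$$\mathcal KF(a)=\sum_{r=0}^N\int_{\Delta_r}D^rF\Big(\sum_{i=0}^rs_ia_i\Big)[a-a_0,\dots,a-a_{r-1}]\,ds$$

has degree at most $N$ and agrees with $F$ at every $a_i$. Thus, for any $N$ and any signed measure $\nu$ on these points,

$$\Big|\int F\,d\nu\Big|\lesssim\|F\|_{C^N}\|\nu\|_*,\qquad\|\nu\|_*:=\max_{|\alpha|\le N}\Big|\int a^\alpha\,d\nu\Big|.\tag{17}$$

Now take $N=2(k+1)^2$, and define a measure in the variables $(b,\eta)$ by

$$\nu=\sum_{i,j}\pi_i\pi_j'\big(\delta_{(\rho\beta_i+\rho\beta_j',\,\eta_i)}-\delta_{(\rho\beta_i+\rho\beta_j',\,\eta_j')}\big).$$

It has at most $N$ atoms, and

$$\int e^{b^\top z}\eta^\gamma\,d\nu=\big[Z_GZ_{G'}(m_{G,\gamma}-m_{G',\gamma})\big](\rho z).$$

The derivatives at zero of $Z_GZ_{G'}$ and of its reciprocal are bounded. Leibniz's rule therefore gives $\|\nu\|_*\asymp\mathcal D(G,G')$. Moreover,

$$(Z_GZ_{G'})(\rho\varphi(x))\,(p_G-p_{G'})(y|x)=\int e^{b^\top\varphi(x)}f(y|x,\eta)\,d\nu,\tag{18}$$

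and the first factor is of order one. By (17), $|p_G-p_{G'}|\lesssim\mathcal D\,H_N$. Since $p_G\ge\underline f$, the pointwise bound follows. Then (2) gives $d_H\lesssim\mathcal D$.

For the reverse inequality, suppose that $d_H/\|\nu\|_*\to0$ along a sequence of triples $(\rho,G,G')$. Pass to a subsequence on which the atoms converge, as do the moments of $\nu/\|\nu\|_*$ up to order $N$. The coefficients of $\mathcal KF$ are continuous in the nodes. So $\int F\,d\nu/\|\nu\|_*$ converges to a limit $\Lambda(F)$ for every smooth $F$.

By (17), $\Lambda$ is a distribution of order at most $N$. It is nonzero, and it is supported on the finitely many limiting atoms. It is therefore a nontrivial finite combination of derivatives of point masses. Since $\|p_G-p_{G'}\|_1\lesssim d_H$, Fatou's lemma and (18) give

$$\Lambda\big(e^{b^\top\varphi(x)}f(y|x,\eta)\big)=0\quad\text{almost everywhere.}$$

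This contradicts Definition 1. ∎

### B.2 Proof of Proposition 2

Let $G_*$ be the true parameter and $\bar p_G=(p_G+p_{G_*})/2$. Let $\mathcal H(u,r)$ be the $L^2$ bracketing entropy at scale $u$ of the class $\{\bar p_G^{1/2}:d_H(\bar p_G,p_{G_*})\le r\}$. We use Theorem 7.4 of [14] in the following form. If $\int_0^r\sqrt{\mathcal H(u,r)}\,du\le C_1r$ for all $r>0$, then

$$\mathbb P\big(d_H(p_{\widehat G_n},p_{G_*})>r\big)\le c\,e^{-nr^2/c^2}\qquad\text{for all }r\ge C_2n^{-1/2},$$

where $c$ is universal and $C_2$ depends only on $C_1$.

Every member of this class satisfies $d_H(p_G,p_{G_*})\le4r$ [14, Lemma 4.2]. By Proposition 1, $\mathcal D(G,G_*)\lesssim r$. Now $\mathcal D$ is the sup-norm distance between vectors in a Euclidean space of fixed dimension $N'$. So for $u\le r$, these parameters have a $u$-net in $\mathcal D$ of size at most $(Cr/u)^{N'}$.

Since $|\bar p_G^{1/2}-\bar p_{G'}^{1/2}|\le|p_G^{1/2}-p_{G'}^{1/2}|$, the pointwise bound of Proposition 1 turns this net into brackets of $L^2$ size $O(u)$. Hence $\mathcal H(u,r)\lesssim\log(Cr/u)$, and the entropy condition holds uniformly in $G_*$ and $\rho$. Integrating the tail bound completes the proof. ∎
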